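# The Leverage Effect Limits the Roughness of Volatility: Sharp Model-Free Bounds at High Frequency

Claude

*Autonomous unpublished manuscript*

## Abstract

Returns are negatively correlated with changes in volatility, and volatility is widely reported to be rough. We show that these two properties restrict each other, whatever the dynamics of volatility. Let the log-price be an Itô semimartingale with locally bounded characteristics, and let volatility be any nonconstant adapted process with square-integrable paths. Almost surely, if the realized correlation between returns and volatility changes tends to $\rho$ as the horizon shrinks, then the mean-square roughness index $H$ of the volatility path satisfies $\rho^2\le\Gamma(2H+1)\sin(\pi H)/\Gamma(H+3/2)^2$. No stationarity, scaling law or moving-average representation is assumed. For $0<H<1$, every pair $(\rho,H)$ allowed by the inequality occurs in a stochastic volatility model. A limiting correlation of $-0.68$, for example, rules out $H\le0.13$. For $0<H<1$ we also obtain the sharp bound for correlations computed from integrated volatility. When the realized variogram is regularly varying and a limiting correlation exists, the bias caused by integration has a universal form. The Heston formula of Aït-Sahalia, Fan and Li is its value at $H=1/2$.

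Key Words: Leverage effect, rough volatility, high-frequency data, smoothing bias, Hardy inequality, semimartingale.

JEL Classification: G12, C22, C14

# 1 Introduction

Volatility tends to rise when prices fall. Since Black (1976) and Christie (1982), this regularity has been called the leverage effect. In continuous time it is usually summarized by one number: the limit $\rho$ of the correlation between returns and volatility changes as their common horizon shrinks.

Aït-Sahalia, Fan and Li (2013), henceforth AFL, found that the obvious high-frequency estimate of $\rho$ is close to zero. Working mainly in the Heston model, they traced this puzzle to discretization, smoothing, estimation error and microstructure noise. After correcting for these biases they obtained about $-0.68$, both for S&P 500 futures and for Microsoft. Their analysis takes as given that a strong correlation is there to be recovered.

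A second stylized fact has emerged since then. Gatheral, Jaisson and Rosenbaum (2018) reported that volatility changes over a horizon $s$ are of size $s^H$, with $H$ near $0.1$ rather than the diffusive value $1/2$. Fukasawa, Takabatake and Westphal (2022) and Bolko et al. (2023) estimate still smaller values. This raises a question that comes before estimation. How large can the leverage effect be, and what does its presence imply about volatility?

The existing theory specifies the local behavior of volatility in advance. Wang and Mykland (2014), Aït-Sahalia et al. (2017), Kalnina and Xiu (2017) and Xiong, Chen and Wang (2026) estimate leverage when volatility is a semimartingale. Chen et al. (2026) develop inference for a normalized leverage parameter in rough volatility models.

The work closest to ours concerns exactly self-similar or parametric models. Amblard et al. (2013) determine which correlations are possible between fractional Brownian motions with different indices. Forde et al. (2022) show that skewness vanishes in a limit $H\to0$ of the rough Bergomi model. Fukasawa (2021) proves a no-arbitrage restriction in the opposite direction: a power-law option skew forces volatility to be rough. We know of no result that derives regularity of volatility from the leverage effect itself.

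We prove one here. Suppose that the log-price is an Itô semimartingale with locally bounded characteristics, and that volatility is adapted, nonconstant and square-integrable in time. Almost surely, if the realized correlation stays above $|\rho|$ in magnitude at all small horizons, then the mean-square roughness index $H$ of the volatility path obeys

$$
\rho^2\ \le\ R(H):=\frac{\Gamma(2H+1)\sin(\pi H)}{\Gamma(H+3/2)^2}. \tag{1}
$$

The function $R$ equals one at $H=1/2$ and vanishes at $0$ and $1$. A nonzero leverage effect therefore forces a positive amount of smoothness on volatility, and (1) gives the exact amount. Read in the other direction, (1) identifies a source of attenuation beyond the four in AFL. It is present even when spot volatility is observed without error.

The number $R(H)$ is familiar as the squared correlation between increments of a Mandelbrot and Van Ness (1968) fractional Brownian motion and of the Brownian motion driving it. What is new is that no adapted process can do better, path by path, even if it obeys no scaling law.

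We then study the statistic of AFL, which uses integrated volatility. For $0<H<1$ we find its sharp bound, and we show that its smoothing bias is universal when the realized variogram is regularly varying. We also give an exact inequality for daily volatility proxies, assuming stationarity and linearly unpredictable returns.

The proof magnifies the observed path around well-chosen horizons. In the limit, the unpredictability of returns becomes a support condition on a deterministic kernel, and (1) becomes a Hardy inequality. The analytic tools are classical. They are the inequality for fractional integrals in Hardy, Littlewood and Pólya (1952, Theorem 329), Pólya peaks (Drasin and Shea (1972)), the hole-filling argument of Widman (1971), and a square-root device of Landau (1913). We prove the versions that we use.

Section 2 explains the tension between the two stylized facts. Section 3 defines the setting, and Section 4 states the bounds. Section 5 treats the smoothing bias, and Section 6 concludes. Proofs are in the appendix.

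# 2 Motivation: Two Stylized Facts in Tension

When $H<1/2$, consecutive changes in volatility are negatively correlated. Consecutive returns are not, so the two series cannot be proportional.

This observation does not go far at a single horizon. Let $X$ be a Brownian motion and $Y_t=X_t-X_{t-\tau}$. The variance of $Y_{t+s}-Y_t$ is constant for $s\ge\tau$, as if $H$ were zero. Yet the correlation with returns at horizon $\tau$ equals $1/\sqrt2$.

Adding such components over many values of $\tau$ produces processes whose apparent roughness keeps changing with the horizon. A model-free bound must cover all of them. It has to use all small horizons together, and it cannot start from a power law.

# 3 Data Generating Process and Correlation Measures

## 3.1 Price and Volatility

We fix a time span $T$ and a filtered probability space satisfying the usual conditions.

**Assumption 1.** *(i) The log-price $X$ is an Itô semimartingale on $[0,T]$. Its drift $b_t$, spot variance $\nu_t$ and jump intensity $F_t(dx)$ are such that $b_t$, $\nu_t$ and $\int(x^2\wedge1)F_t(dx)$ are locally bounded. (ii) $Y$ is a real, progressively measurable process with $\int_0^TY_t^2dt<\infty$ almost surely.*

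The process $Y$ may be $\nu$, $\sqrt\nu$, $\log\nu$, or an option-implied index. Both processes may jump, separately or together. We hold $X$ and $Y$ at their initial values before time $0$ and at their terminal values after time $T$.

## 3.2 Correlations and Roughness

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb R,dt)$. For a function $f$, a horizon $s$ and $m\in\{1,2,\dots\}$, put

$$
\nabla_sf(t)=f(t+s)-f(t),\qquad A_\Delta f(t)=\frac1\Delta\int_{t-\Delta}^tf(u)\,du,\qquad D_{m,s}=\nabla_sA_{s/m}.
$$

Let $A_0$ be the identity, so that $D_{\infty,s}=\nabla_s$. The realized correlation at horizon $s$ is

$$
\rho_m(s)=\frac{\langle D_{m,s}Y,\nabla_sX\rangle}{\|D_{m,s}Y\|\,\|\nabla_sX\|},\qquad m\in\{1,2,\dots,\infty\},
$$

with $0/0=0$. For $Y=\nu$, $\rho_\infty$ uses the true spot variance. For finite $m$, $\rho_m$ uses the integrated variance over windows of length $\Delta=s/m$, as in AFL. Their natural estimator has $m=1$.

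The realized variogram and modulus of continuity of $Y$ are

$$
G(s)=\|\nabla_sY\|^2,\qquad M(s)=\sup_{0<u\le s}G(u).
$$

We work on the event $\Omega_0$ where $[X]_T>0$ and $Y$ is not almost everywhere constant. The triangle inequality gives $M(ks)\le k^2M(s)$ for integers $k\ge1$. Hence on $\Omega_0$ the lower and upper roughness indices

$$
\underline H=\liminf_{s\to0}\frac{\log M(s)}{2\log s},\qquad \overline H=\limsup_{s\to0}\frac{\log M(s)}{2\log s}
$$

lie in $[0,1]$. They may be random and need not coincide. The lower index is the supremum of the exponents $H$ for which $\|\nabla_sY\|=O(s^H)$. Both equal the Hurst index for fractional Brownian motion, and both equal $1/2$ in the Heston model.

# 4 Bounds on the Leverage Effect

## 4.1 True Spot Volatility

We begin with the case in which none of the biases of AFL survives as $s\to0$.

**Theorem 1.** *Under Assumption 1, almost surely on $\Omega_0$,*

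$$
\liminf_{s\to0}\rho_\infty(s)^2\le R(H)\qquad\text{for every }H\in[\underline H,\overline H].
$$

The function $R$ increases from $0$ to $1$ on $[0,1/2]$ and decreases to $0$ on $[1/2,1]$. For $0<\rho\le1$, let $H_-(\rho)\le H_+(\rho)$ be the solutions of $R(H)=\rho^2$.

**Corollary 1.** *Under Assumption 1, almost surely on $\Omega_0$, if $\liminf_{s\to0}|\rho_\infty(s)|\ge\rho>0$, then*

$$
H_-(\rho)\le\underline H\le\overline H\le H_+(\rho).
$$

*In particular, $\|\nabla_sY\|=O(s^H)$ for every $H<H_-(\rho)$.*

The process $Y$ was only assumed to be square-integrable, so its smoothness is a consequence of the leverage effect. For weak leverage, $H_-(\rho)\sim\rho^2/4$. Perfect correlation forces $\underline H=\overline H=1/2$. If $\underline H=0$, the only possible limit of the correlation is zero.

Numerically, $H_-(0.5)\approx0.07$, $H_-(0.68)\approx0.136$ and $H_-(0.8)\approx0.20$. Thus a limiting correlation of $-0.68$ and a roughness index of $0.1$ cannot describe the same path. This does not decide which figure should be abandoned, since the correction used by AFL presumes $H=1/2$.

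## 4.2 True Integrated Volatility

Set $R_\infty=R$. For finite $m$ and $0<H<1$, define

$$
R_m(H)=\frac{\Gamma(2H+3)\sin(\pi H)}{m\,\Gamma(H+5/2)^2}\cdot
\frac{\left[m^{H+3/2}-(m-1)^{H+3/2}\right]^2}{(m+1)^{2H+2}-2m^{2H+2}+(m-1)^{2H+2}-2}. \tag{2}
$$

**Theorem 2.** *Under Assumption 1, almost surely on $\Omega_0$, for every $m$,*

$$
\liminf_{s\to0}\rho_m(s)^2\le R_m(H)\qquad\text{for every }H\in[\underline H,\overline H]\cap(0,1).
$$

At $H=1/2$,

$$
\sqrt{R_m(1/2)}=\frac{2m-1}{2\sqrt{m^2-m/3}}.
$$

This is the smoothing factor in Proposition 2 of AFL. A quantity that they computed in the Heston model is therefore a ceiling for every path with index $1/2$.

**Corollary 2.** *Under Assumption 1, almost surely on $\Omega_0\cap\{0<\underline H<1\}$,*

$$
\liminf_{s\to0}|\rho_1(s)|<\frac{2}{3\sqrt{\log2}}\approx0.801 .
$$

*If this lower limit exceeds $\sqrt{3/8}$, then $\overline H<1/2$.*

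So the two measures carry opposite information. A large spot correlation prevents volatility from being very rough, while a large value of the natural estimator requires it to be rough.

## 4.3 Attainability of the Bounds

Fix $H\in(0,1)$ and let $K(t)=t^{H-1/2}1_{\{t>0\}}/\Gamma(H+1/2)$. Let $W$ and $\widetilde W$ be Brownian motions with correlation $r\in[-1,1]$. Consider

$$
X_t=\int_0^t\sigma(Y_u)\,dW_u,\qquad Y_t=Y_0+\lambda\int_0^tK(t-u)\sigma(Y_u)\,d\widetilde W_u, \tag{3}
$$

where $Y_0$ is constant, $\lambda>0$, and $\sigma$ is Lipschitz, bounded and bounded away from zero.

**Theorem 3.** *In model (3), almost surely, $\underline H=\overline H=H$ and $\rho_m(s)\to r\sqrt{R_m(H)}$ as $s\to0$, for every $m$.*

Hence, for $0<H<1$, the attainable pairs of limiting correlation and roughness index are exactly those with $\rho^2\le R_m(H)$. The constant $2/(3\sqrt{\log 2})$ is approached as $H\downarrow0$.

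Nothing is gained by insisting that $Y$ be the log-variance or the variance. Take $\sigma(y)=e^{y/2}$ or $\sigma(y)=\sqrt y$ near $Y_0=1$. For small $\lambda$, $Y$ then equals $\log\nu$ or $\nu$ throughout $[0,T]$ with probability arbitrarily close to one.

## 4.4 Estimated Volatility

An exact form of the restriction holds at a fixed frequency, for any volatility proxy.

**Theorem 4.** *Let daily returns $r_t$ and a daily volatility measure $\widehat Y_t$ be jointly covariance stationary, with $\operatorname{Var}(r_t)>0$. Suppose that $r_t$ is uncorrelated with $r_u$ and $\widehat Y_u$ for all $u<t$. For integers $s\ge0$ put*

$$
\mathcal C(s)=\operatorname{Cov}\Big(\widehat Y_s-\widehat Y_0,\sum_{t=1}^sr_t\Big),\qquad \mathcal G(s)=\operatorname{Var}(\widehat Y_s-\widehat Y_0).
$$

*Interpolate both functions linearly, and let $\varrho(s)^2=\mathcal C(s)^2/\{s\operatorname{Var}(r_t)\mathcal G(s)\}$. Then, for every $0<H<1/2$,*

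$$
\int_0^\infty\varrho(s)^2\,\mathcal G(s)\,s^{-2H-1}ds\ \le\ R(H)\int_0^\infty\mathcal G(s)\,s^{-2H-1}ds\ <\ \infty .
$$

At integer horizons, $\varrho(s)$ is the population version of the correlation curves plotted by AFL. A weighted average of the squared curve is at most $R(H)$, whether the proxy is realized volatility, a noise-robust estimator or the VIX.

## 4.5 Individual Horizons

Theorem 1 bounds a lower limit, and so allows exceptional horizons. These can be controlled when $G$ is regularly varying with index $2H$, meaning that $G(us)/G(s)\to u^{2H}$ as $s\to0$ for each $u>0$. Put

$$
L(H)=\frac{\sqrt{\Gamma(2H+1)\sin(\pi H)}}{(H+1/2)\,\Gamma(H/2+3/4)^2}.
$$

**Theorem 5.** *(i) Under Assumption 1, almost surely on $\Omega_0$, if $G$ is regularly varying with index $2H\in(0,2)$, then $\limsup_{s\to0}|\rho_\infty(s)|\le L(H)$.*

*(ii) Let $X$ be a martingale and $Y$ an adapted process, with jointly stationary, square-integrable and nondegenerate increments. Suppose that $\operatorname{Var}(Y_s-Y_0)$ is proportional to $s^{2H}$, with $0<H<1$. Then $|\operatorname{Corr}(Y_s-Y_0,X_s-X_0)|\le L(H)$ for every $s>0$. For $H\le1/2$, equality at any prescribed horizon is attained by a Gaussian pair in this class.*

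Table 1: Bounds on the absolute correlation.

| $H$ | 0.05 | 0.1 | 0.2 | 0.3 | 0.5 | 0.7 |
|---|---|---|---|---|---|---|
| Spot, limiting: $\sqrt{R(H)}$ | 0.434 | 0.596 | 0.795 | 0.913 | 1 | 0.910 |
| Spot, one horizon: $L(H)$ | 0.492 | 0.655 | 0.834 | 0.931 | 1 | 0.923 |
| Integrated, $m=1$: $\sqrt{R_1(H)}$ | 0.794 | 0.785 | 0.758 | 0.720 | 0.612 | 0.461 |

# 5 A Model-Free Correction for Smoothing

AFL return from integrated to spot volatility by dividing by $\sqrt{R_m(1/2)}$. This step has a counterpart that needs no parametric model.

**Theorem 6.** *Under Assumption 1, the following holds almost surely on $\Omega_0$. Suppose that $G$ is regularly varying with index $2H\in(0,2)$, and that $\rho_m(s)$ converges as $s\to0$ for one value of $m$. Then there is a single number $r\in[-1,1]$ such that, for every $m\in\{1,2,\dots,\infty\}$,*

$$
\rho_m(s)\to r\sqrt{R_m(H)}\qquad\text{and}\qquad\frac{\|D_{m,2s}Y\|^2}{\|D_{m,s}Y\|^2}\to4^H .
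$$

Under these conditions, the integrated-volatility statistics determine $H$, then $r$, and then the spot correlation $r\sqrt{R(H)}$. The number $r$ is the same for all $m$ and can take any value in $[-1,1]$. In model (3) it is the correlation of the Brownian shocks.

The smoothing bias can change sign. With $m=1$, smoothing multiplies the spot correlation by $0.61$ when $H=1/2$, but by $1.32$ when $H=0.1$. In the second case, the Heston correction would overstate the spot correlation by a factor of $2.15$.

# 6 Conclusions

When prices are Itô semimartingales with locally bounded characteristics, leverage and roughness cannot be chosen independently. Inequality (1) is their exact trade-off, and it holds path by path. If volatility is very rough, part of the leverage effect puzzle is not a bias: the true correlation is itself small. If the true correlation is strong, volatility cannot be very rough.

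Our results concern limits along a path and population moments. We have not derived convergence rates or tests based on discrete, noisy prices. An empirical resolution of the conflict noted in Section 4.1 would require them.

# Appendix

Throughout, $C$ denotes a finite constant that may change from line to line. In pathwise arguments it may depend on the path. The symbol $\asymp$ means comparable up to absolute constants.

## A Preliminary Results

### A.1 Causal Pairs and Kernels

A *causal pair* consists of two continuous curves $x,y$ from $\mathbb R$ to a real Hilbert space, with $x(0)=y(0)=0$, such that:

- (P1) all inner products between increments of these curves are invariant under a common time shift;
- (P2) $\|x(u)\|^2=|u|$;
- (P3) $\langle y(d)-y(c),x(b)-x(a)\rangle=0$ whenever $c<d\le a<b$.

For such a pair, define

$$
\gamma_m(s)=\|(D_{m,s}y)(0)\|^2,\qquad c_m(s)=\langle(D_{m,s}y)(0),x(s)\rangle .
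$$

A *kernel* is a locally square-integrable function $k$ that vanishes on $(-\infty,0)$ and for which $s\mapsto\nabla_sk$ is continuous into $L^2$. Let $I^a$ be Riemann–Liouville integration of order $a$ from the origin, and put

$$
g_m[k](s)=\|D_{m,s}k\|^2,\qquad c_m[k](s)=\int_{-s}^0D_{m,s}k(t)\,dt=(A_{s/m}I^1k)(s).
$$

By the Cauchy–Schwarz inequality,

$$
c_m[k](s)^2\le s\,g_m[k](s)\le s\,g_\infty[k](s). \tag{4}
$$

**Lemma 1.** *Every causal pair has a kernel $k$ such that $c_m=c_m[k]$ and $\gamma_m\ge g_m[k]$ for all $m$.*

*Proof.* By (P1) and (P2), $x$ has orthogonal increments. Its closed span is therefore isometric to $L^2(\mathbb R)$ through $f\mapsto\int f\,dx$. Let $\kappa_u\in L^2$ represent the projection of $y(u)$ onto this span. By (P1),

$$
\kappa_{w+u}(t)=\kappa_w(t)+\kappa_u(t-w).
$$

By (P3), $\kappa_u=0$ on $(u,\infty)$ for $u>0$.

For $u>0$ and $t<u$, set $k(t)=\kappa_u(u-t)$. The two properties just stated show that this does not depend on $u$ and vanishes for $t<0$. For large $w$, the identity $\kappa_{w+u}(t+w)=\kappa_w(t+w)+\kappa_u(t)$ reads

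$$
\kappa_u(t)=k(u-t)-k(-t).
$$

Hence the projection of $(D_{m,s}y)(0)$ is represented by $t\mapsto D_{m,s}k(-t)$. Since $x(s)$ is represented by $1_{(0,s]}$, both claims follow. ∎

### A.2 A Hardy Inequality

Suppose that the increments $\nabla_sf$ lie in $L^2$ and depend continuously on $s$. Define $\hat f$ by requiring that $(e^{i\omega s}-1)\hat f(\omega)$ be the Fourier transform of $\nabla_sf$. This is consistent because $\nabla_s$ and $\nabla_{s'}$ commute. Then

$$
\|D_{m,s}f\|^2=\frac1{2\pi}\int w_m(\omega s)|\hat f(\omega)|^2d\omega,\qquad
w_m(z)=|e^{iz}-1|^2\Big(\frac{\sin(z/2m)}{z/2m}\Big)^2,
$$

where the last factor is one for $m=\infty$. The average of $w_\infty(\omega u)$ over $u\in[s,2s]$ is comparable to $1\wedge\omega^2s^2$. Consequently,

$$
\int(1\wedge\omega^2s^2)|\hat f|^2d\omega\ \asymp\ \frac1s\int_s^{2s}\|\nabla_uf\|^2du\ \asymp\ \sup_{0<u\le s}\|\nabla_uf\|^2. \tag{5}
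$$

Fix $H\in(0,1)$. With $K$ as in Section 4.3, we have $\hat K(\omega)=(i\omega)^{-H-1/2}$. Define

$$
a_m=c_m[K](1)=\frac{m\{1-(1-1/m)^{H+3/2}\}}{\Gamma(H+5/2)},\qquad
v_m=g_m[K](1)=\frac1\pi\int_0^\infty w_m(z)z^{-2H-1}dz,
$$

with $a_\infty=1/\Gamma(H+3/2)$. The classical value of the last integral for $m=\infty$ is $v_\infty=1/\{\Gamma(2H+1)\sin\pi H\}$.

Let $Z=(U-U')/m$, where $U,U'$ are independent and uniform on $[0,1]$. Then $w_m(z)=E[w_\infty(z(1+Z))-w_\infty(zZ)]$, so

$$
v_m=v_\infty E\big[|1+Z|^{2H}-|Z|^{2H}\big]
=\frac{(m+1)^{2H+2}-2m^{2H+2}+(m-1)^{2H+2}-2}{m^{2H}\,\Gamma(2H+3)\sin\pi H}.
$$

Comparison with (1) and (2) shows that $R_m(H)=a_m^2/v_m$ for all $m$.

We need a band-pass filter that preserves causality. For a kernel $k$ and $0<\varepsilon<1$, let

$$
k_\varepsilon(t)=\int_0^\infty\{k(t-u)-k(t)\}\big(\varepsilon^{-1}e^{-u/\varepsilon}-\varepsilon e^{-\varepsilon u}\big)du .
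$$

This function lies in $L^2$ and vanishes for $t<0$. Its transform is $b_\varepsilon\hat k$, where $b_\varepsilon(\omega)=(1+i\varepsilon\omega)^{-1}-(1+i\omega/\varepsilon)^{-1}$ satisfies

$$
|b_\varepsilon|\le1\wedge\frac{|\omega|}\varepsilon\wedge\frac1{\varepsilon|\omega|},\qquad
|1-b_\varepsilon|\le(1\wedge\varepsilon|\omega|)+\Big(1\wedge\frac\varepsilon{|\omega|}\Big). \tag{6}
$$

By (4) and dominated convergence, $c_m[k_\varepsilon](s)\to c_m[k](s)$ as $\varepsilon\to0$.

Suppose that $0<a\le2$ and that $\hat f=(i\omega)^a\hat k_\varepsilon$ is square-integrable. Then

$$
f=0\ \text{ on }(-\infty,0),\qquad k_\varepsilon=I^af. \tag{7}
$$

Indeed, $p^a(1+\eta p)^{-2}$ is bounded and analytic on $\operatorname{Re}p>0$. By the Paley–Wiener theorem, multiplying $\hat k_\varepsilon$ by its boundary values preserves support in $[0,\infty)$. Letting $\eta\to0$ gives the first claim in (7), and comparing Laplace transforms gives the second.

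**Lemma 2.** *For every kernel $k$, every $m$ and every $H\in(0,1)$,*

$$
\int_0^\infty c_m[k](s)^2s^{-2H-2}ds\le R_m(H)\int_0^\infty g_m[k](s)\,s^{-2H-1}ds .
$$

*Proof.* Since $g_m[k_\varepsilon]\le g_m[k]$, Fatou's lemma reduces the claim to $k_\varepsilon$. By (5) and (6), we may apply (7) with $a=H$. Thus

$$
s^{-H-1}c_m[k_\varepsilon](s)=\int_0^1J(z)f(sz)\,dz,
$$

where $J(z)\ge0$ is the average of $(z'-z)_+^H/\Gamma(H+1)$ over $z'\in[1-1/m,1]$. For $m=\infty$, take $z'=1$.

By Minkowski's inequality, the norm of this function in $L^2(0,\infty)$ is at most

$$
\|f\|\int_0^1J(z)z^{-1/2}dz=\sqrt\pi\,a_m\|f\| .
$$

On the other hand, Tonelli's theorem gives

$$
\int_0^\infty g_m[k_\varepsilon](s)s^{-2H-1}ds=\pi v_m\|f\|^2 .
$$

The claim follows from $R_m(H)=a_m^2/v_m$. ∎

For a power-law variogram both sides of Lemma 2 may be infinite. The next lemma covers this borderline case.

**Lemma 3.** *Let $H\in(0,1)$ and $\rho\ge0$. Suppose that a causal pair with $y\not\equiv0$ satisfies, for some $m$ and all $s>0$,*

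$$
\gamma_\infty(s)\le Cs^{2H},\qquad c_m(s)^2\ge\rho^2s\,\gamma_m(s).
$$

*Then $\rho^2\le R_m(H)$.*

*Proof.* Suppose that $\rho^2>R_m(H)$, and take $k$ from Lemma 1. By (5),

$$
\int(1\wedge\omega^2s^2)|\hat k|^2d\omega\le Cs^{2H}\qquad\text{for all }s>0 .
$$

Together with (6), this gives, for all $s>0$,

$$
g_\infty[k-k_\varepsilon](s)\le C\big(\varepsilon^{2H}+s^2\varepsilon^{2-2H}\big),\qquad
g_m[k_\varepsilon](s)\le C\big(s^2\varepsilon^{2H-2}\wedge\varepsilon^{-2H}\big).
$$

Put $E_\varepsilon=\int_\varepsilon^{1/\varepsilon}\gamma_m(s)s^{-2H-1}ds$. The two bounds and (4) imply, uniformly in $\varepsilon$,

$$
\int_\varepsilon^{1/\varepsilon}c_m[k-k_\varepsilon](s)^2s^{-2H-2}ds\le C,\qquad
\int_0^\infty g_m[k_\varepsilon](s)s^{-2H-1}ds\le E_\varepsilon+C .
$$

The hypothesis, the triangle inequality and Lemma 2 applied to $k_\varepsilon$ now yield

$$
\rho\sqrt{E_\varepsilon}\le\sqrt{R_m(H)(E_\varepsilon+C)}+C .
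$$

Hence $E_\varepsilon$ is bounded, and its limit $E_0$ is finite. Lemma 2 applied to $k$ gives $\rho^2E_0\le R_m(H)E_0$. So $E_0=0$, and $\gamma_m\equiv0$ by continuity.

By (P1), $A_{s/m}y$ then has period $s$, for every $s$. In particular, $A_{s/(mN)}y$ has period $s$ for every integer $N\ge1$. Letting $N\to\infty$ gives $y(s)=y(0)=0$, a contradiction. ∎

### A.3 Almost Sure Estimates

The next lemma is the only place where the semimartingale property enters Theorems 1 and 2.

**Lemma 4.** *Under Assumption 1, the following statements hold outside one null set.*

*(i) $\|\nabla_sX\|^2/s\to[X]_T$ as $s\to0$, and $\|\nabla_sX\|^2\le Cs$ for all $s>0$.*

*(ii) On $\Omega_0$, for all rationals $c<d\le a<b$, as $s=2^{-j}\to0$,*

$$
\int(Y_{t+ds}-Y_{t+cs})(X_{t+bs}-X_{t+as})\,dt=o\big(\sqrt{sM(s)}\big).
$$

*Proof.* Stopping $X$ and deleting its very large jumps changes its path only on an event of arbitrarily small probability. We may therefore assume that $X$ is a process with bounded drift plus a square-integrable martingale $N$, with $d\langle N\rangle_t\le C\,dt$ for a deterministic $C$.

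(i) The drift contributes $O(s)$ to $\|\nabla_sX\|$. Itô's formula and stochastic Fubini give

$$
\|\nabla_sN\|^2=s[N]_T+2\int_0^T\Psi_u\,dN_u,\qquad \Psi_u=\int_{u-s}^u(N_{u-}-N_t)\,dt .
$$

Since $E\Psi_u^2\le Cs^3$, we have $E(\|\nabla_sN\|^2/s-[N]_T)^2\le Cs$. By Borel–Cantelli, convergence holds almost surely along $s=q2^{-j}$, for every positive rational $q$.

A binary expansion of $s$, the triangle inequality and continuity in $s$ now give $\|\nabla_sX\|\le C\sqrt s$ for $s\le1$. For $s>1$ this bound follows because the path is bounded and is constant outside $[0,T]$. Finally,

$$
\big|\|\nabla_sX\|-\|\nabla_{s'}X\|\big|\le C|s-s'|^{1/2}.
$$

Approximating $s$ by $q2^{-j}$, with $q$ in a fine finite grid of $[1,2]$, gives the full limit.

(ii) Integration by parts writes the integral as $s\int_0^T\Phi_u\,dX_u$, where

$$
\Phi_u=\frac1s\int_{u-bs}^{u-as}(Y_{t+ds}-Y_{t+cs})\,dt .
$$

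The process $\Phi$ is continuous, and it is adapted because $d\le a$. Moreover, $\|\Phi\|^2\le CM(s)$ with $C$ deterministic. The drift therefore contributes $O(s\sqrt{M(s)})$.

Let $Z=\int\Phi\,dN$, so that $\langle Z\rangle_T\le CM(s)$. By Lenglart's inequality, for every integer $l$,

$$
P\big(|Z_T|>s^{-1/4}2^{-l},\ 4^{-l}\le M(s)<4^{1-l}\big)\le Cs^{1/2}.
$$

With $s=2^{-j}$, these probabilities are summable over $|l|\le2j$ and $j\ge1$. On $\Omega_0$ we have $4^{-j}M(1)\le M(2^{-j})\le M(1)$, so for large $j$ one of these values of $l$ applies. Thus $|Z_T|\le s^{-1/4}\sqrt{M(s)}$ eventually, and the integral is $O(s^{3/4}\sqrt{M(s)})$. ∎

### A.4 Magnifying a Path

Fix an outcome in $\Omega_0$ for which Lemma 4 holds. The arguments of this subsection are deterministic.

**Lemma 5.** *Let $H\in(0,1)$, and let $s_j\to0$ be powers of two such that*

$$
\limsup_{j\to\infty}M(us_j)/M(s_j)\le Cu^{2H}\qquad\text{for all }u>0. \tag{8}
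$$

*Then there is a causal pair with $y\not\equiv0$ and $\gamma_\infty(u)\le Cu^{2H}$ such that, along a subsequence, for every $m$ and locally uniformly in $u>0$,*

$$
\frac{\|D_{m,us_j}Y\|^2}{M(s_j)}\to\gamma_m(u),\qquad
\frac{\langle D_{m,us_j}Y,\nabla_{us_j}X\rangle}{\sqrt{s_jM(s_j)[X]_T}}\to c_m(u).
$$

*Proof.* Consider the $L^2(\mathbb R)$-valued curves

$$
y_j(u)=\frac{\nabla_{us_j}Y}{\sqrt{M(s_j)}},\qquad x_j(u)=\frac{\nabla_{us_j}X}{\sqrt{s_j[X]_T}} .
$$

They satisfy (P1), by translation invariance of Lebesgue measure. For $|u-u'|\le\delta$,

$$
\|y_j(u)-y_j(u')\|^2\le M(\delta s_j)/M(s_j),\qquad \|x_j(u)-x_j(u')\|^2\le C\delta .
$$

By (8), the inner products between points on these curves are locally bounded and asymptotically equicontinuous. Along a subsequence they converge locally uniformly to a continuous positive semidefinite kernel. This kernel is the Gram kernel of two continuous curves $x,y$ in a Hilbert space.

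Property (P1) passes to the limit. Lemma 4 gives (P2), and it gives (P3) at rational times and hence at all times. Uniform convergence gives $\sup_{0\le u\le1}\|y(u)\|=1$, so $y\not\equiv0$.

Finally, $D_{m,us_j}Y/\sqrt{M(s_j)}=(D_{m,u}y_j)(0)$ is an average of increments of $y_j$. The stated limits follow. ∎

**Lemma 6.** *For each $H\in[\underline H,\overline H]$, some sequence of powers of two tending to zero satisfies (8).*

*Proof.* Put $\phi(j)=\log_2M(2^{-j})+2Hj$. Then $|\phi(j+1)-\phi(j)|\le2$, and the assumption on $H$ says that

$$
\liminf_{j\to\infty}\phi(j)/j\le0\le\limsup_{j\to\infty}\phi(j)/j. \tag{9}
$$

We claim that for every $N$ there are arbitrarily large $j$ such that $\phi(i)\le\phi(j)+1$ whenever $|i-j|\le N$.

Otherwise, from every $j\ge j_0$ we can move by at most $N$ and increase $\phi$ by more than one. Repeat such moves for as long as the index stays at or above $j_0$. There are two cases.

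- Some chain never stops. It cannot repeat an index, so it tends to infinity. It passes within $N$ of every large $i$, after at least $i/N-C$ moves. Hence $\phi(i)\ge i/N-C$ for large $i$, contradicting (9).
- Every chain stops in $[j_0-N,j_0)$. A chain starting at $j$ makes at least $(j-j_0)/N$ moves. Hence $\phi(j)\le C-j/N$, again contradicting (9).

This proves the claim. Choose one such $j$ for each $N$, tending to infinity with $N$. By monotonicity of $M$, the corresponding horizons $2^{-j}$ satisfy (8) with $C=8$. ∎

**Lemma 7.** *If $\liminf_{s\to0}|\rho_\infty(s)|>0$, then $0<\underline H\le\overline H<1$.*

*Proof.* For $l\in\mathbb Z$, let $\mu_l^2$ and $\xi_l^2$ be the integrals of $|\hat Y|^2$ and $|\hat X|^2$ over $2^l\le|\omega|<2^{l+1}$. By (5) and Lemma 4(i),

$$
\xi_l^2\le C2^{-l},\qquad S_j:=\sum_l(1\wedge4^{l-j})\mu_l^2\asymp M(2^{-j}).
$$

Also by (5), some $s\in[2^{-j},2^{1-j}]$ has $G(s)\ge S_j/C$. For this $s$, Plancherel's theorem gives

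$$
|\langle\nabla_sY,\nabla_sX\rangle|\le C\sum_l(1\wedge4^{l-j})\mu_l\xi_l .
$$

The hypothesis and Lemma 4(i) therefore imply, for all large $j$,

$$
S_j^{1/2}\le C\sum_l2^{-|l-j|/2}(1\wedge2^{l-j})\mu_l .
$$

By Cauchy–Schwarz, the terms with $|l-j|>N$ contribute at most $C2^{-N/2}S_j^{1/2}$. Choose $N$ so that this is at most $S_j^{1/2}/2$. Then there is $\eta>0$ such that, for all large $j$,

$$
B_j:=\sum_{|l-j|\le N}(1\wedge4^{l-j})\mu_l^2\ge\eta S_j .
$$

Comparing weights term by term gives

$$
S_{j+N+1}\le S_j-\tfrac34B_j,\qquad S_{j-N-1}\le4^{N+1}\big(S_j-\tfrac34B_j\big).
$$

Iterating the first inequality gives $\underline H>0$. Iterating the second gives $\overline H<1$. ∎

## B Proofs of the Theorems

### B.1 Proof of Theorems 1 and 2 and Corollaries 1 and 2

Fix an outcome as in Section A.4. Fix $m$ and $H\in[\underline H,\overline H]\cap(0,1)$, and let $\rho=\liminf_{s\to0}|\rho_m(s)|$.

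Lemmas 5 and 6 provide a causal pair with $y\not\equiv0$ and $\gamma_\infty(u)\le Cu^{2H}$. For each $u>0$, we have $|\rho_m(us_j)|\ge\rho-o(1)$. Passing to the limit, with Lemma 4(i), gives $c_m(u)^2\ge\rho^2u\gamma_m(u)$. Lemma 3 yields $\rho^2\le R_m(H)$, which proves Theorem 2.

Theorem 1 is trivial if its left-hand side is zero. Otherwise Lemma 7 gives $[\underline H,\overline H]\subset(0,1)$, and Theorem 2 applies with $m=\infty$.

For the corollaries, the duplication and reflection formulas give

$$
R(H)=\frac{\sqrt\pi\,4^HH}{(H+\frac12)\Gamma(1-H)\Gamma(H+\frac32)},\qquad
R_1(H)=\frac{H}{1-4^{-H}}\cdot\frac{\sqrt\pi\,(H+1)}{(H+\frac32)\Gamma(1-H)\Gamma(H+\frac52)} .
$$

The first formula shows that $\log R$ is strictly concave. With $\psi=\Gamma'/\Gamma$, its derivative at $1/2$ is $\log4+1+\psi(1/2)-\psi(2)=0$. Since $R(1/2)=1$ and $R(0)=R(1)=0$, Corollary 1 follows.

For the second formula, use $1/z-1/(e^z-1)<1/2$ for $z>0$. This gives

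$$
(\log R_1)'\le\log2+\tfrac13+\psi(1)-\psi(5/2)=3\log2-\tfrac73<0 .
$$

So $R_1$ is strictly decreasing, with $R_1(0+)=4/(9\log2)$ and $R_1(1/2)=3/8$. Theorem 2 at $H=\underline H$ gives the first claim of Corollary 2.

If the lower limit exceeds $\sqrt{3/8}$, the same inequality gives $\underline H<1/2$. Then $\overline H<1/2$, since otherwise Theorem 2 would apply at $H=1/2$. ∎

### B.2 Proof of Theorem 3

We use a standard fact about stochastic Volterra equations. With this kernel and a bounded Lipschitz coefficient, (3) has a unique continuous strong solution. It satisfies $E|Y_t-Y_u|^2\le C|t-u|^{2H}$ and is Hölder continuous of every order below $H$. See Abi Jaber, Larsson and Pulido (2019, Lemma 2.4 and Theorem 3.3).

Put $N=\int\sigma(Y)d\widetilde W$ and $Q=\int_0^T\sigma(Y_t)^2dt>0$. Then $[N]_T=[X]_T=Q$ and $[N,X]_T=rQ$.

Let $Z_t=\int_0^TK(t-u)dN_u$ for all real $t$. Let $\varphi=D_{m,1}K$ and $\chi=1_{[-1,0)}$. By scaling,

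$$
D_{m,s}Z(t)=s^{H-1/2}\int_0^T\varphi\Big(\frac{t-u}s\Big)dN_u,\qquad
\nabla_sX(t)=\int_0^T\chi\Big(\frac{t-u}s\Big)dX_u .
$$

Here $\|\varphi\|^2=v_m$, $\langle\varphi,\chi\rangle=a_m$ and $\|\chi\|=1$. Both functions vanish below $-1$, and $|\varphi(t)|\le Ct^{H-3/2}$ for $t\ge2$. By Cauchy–Schwarz, their auto- and cross-correlations at lag $h$ are bounded by $C(1+|h|)^{H-1}$.

Itô's formula and stochastic Fubini express each of

$$
s^{-2H}\|D_{m,s}Z\|^2,\qquad s^{-H-1/2}\langle D_{m,s}Z,\nabla_sX\rangle,\qquad s^{-1}\|\nabla_sX\|^2
$$

as a diagonal term plus iterated Itô integrals. The diagonal terms are $v_mQ$, $a_mrQ$ and $Q$. The integrands of the iterated integrals are the correlations just described, at lag $(u-u')/s$. Since $\sigma$ is bounded, these integrals have second moments at most

$$
C\int_0^T(1+h/s)^{2H-2}dh\le Cs^\kappa,\qquad \kappa=(2-2H)\wedge\tfrac12 .
$$

Next, $D_{m,s}Y=\lambda D_{m,s}Z$ on $(-\infty,T-s]$. Over $(T-s,\infty)$, the expected squared norm of $D_{m,s}Z$ is at most

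$$
Cs^{2H}\int_0^T\int_{(T-u)/s-1}^\infty\varphi(t)^2dt\,du\le Cs^{2H+\kappa}.
$$

That of $D_{m,s}Y$ is at most $Cs^{2H+1}$, because it vanishes beyond $T+s$.

Take $s_j=j^{-p}$ with $p\kappa>1$. By Borel–Cantelli, almost surely along this sequence,

$$
s^{-2H}\|D_{m,s}Y\|^2\to\lambda^2v_mQ,\quad
s^{-H-1/2}\langle D_{m,s}Y,\nabla_sX\rangle\to\lambda a_mrQ,\quad
s^{-1}\|\nabla_sX\|^2\to Q .
$$

For $s\in[s_{j+1},s_j]$, we have $s_j-s\le Cs_j^{1+1/p}$. Hölder continuity then gives

$$
\|D_{m,s}Y-D_{m,s_j}Y\|=o(s_j^H),\qquad \|\nabla_sX-\nabla_{s_j}X\|=o(s_j^{1/2}).
$$

So the three limits hold as $s\to0$ without restriction. They give $\rho_m(s)\to ra_m/\sqrt{v_m}=r\sqrt{R_m(H)}$. The first limit, with $m=\infty$, gives $\underline H=\overline H=H$. ∎

### B.3 Proof of Theorem 4

Center both series and normalize $\operatorname{Var}(r_t)=1$. Let $U$ be independent and uniform on $[0,1]$. Define

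$$
y(u)=\widehat Y_{\lfloor u-U\rfloor}-\widehat Y_{\lfloor-U\rfloor}.
$$

Let $x$ be the step process with $x(0)=0$ that jumps by $r_t$ at time $t+U$.

These are continuous curves in $L^2(P)$. The uniform phase gives (P1), and the assumed absence of correlation gives (P2) and (P3).

An interval of length $n+\theta$, with $n$ an integer and $0\le\theta<1$, contains $n+1$ jump times with probability $\theta$ and $n$ otherwise. Hence $c_\infty=\mathcal C$ and $\gamma_\infty=\mathcal G$. Lemmas 1 and 2 give the inequality. The last integral is finite because $\mathcal G(s)\le C(s\wedge1)$ and $0<H<1/2$. ∎

### B.4 Proof of Theorem 5

Suppose that $G$ is regularly varying with index $2H>0$. The uniform convergence theorem (Bingham, Goldie and Teugels (1987, Theorem 1.5.2)) gives $M(s)\sim G(s)$. Every sequence of powers of two tending to zero then satisfies (8).

Each limit pair in Lemma 5 has $\gamma_\infty(u)=u^{2H}$. By (P1), this determines all inner products between increments of $y$, so

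$$
\gamma_m(u)=u^{2H}v_m/v_\infty. \tag{10}
$$

Any sequence of horizons tending to zero can be written as $u_js_j$, with $s_j$ a power of two and $u_j\in[1,2)$. Hence every subsequential limit of $\rho_m(s)$ equals $c_m(u)/\sqrt{u\gamma_m(u)}$ for some limit pair and some $u\in[1,2]$.

In part (ii), the centered and normalized increments themselves form a causal pair with $\gamma_\infty(u)=u^{2H}$. For both upper bounds it therefore suffices to show that any such pair satisfies

$$
|c_\infty(u)|\le L(H)u^{H+1/2}.
$$

A continuous Hilbert-space curve with stationary increments has a unique nonnegative spectral measure (von Neumann and Schoenberg (1941)). Apply this to the projection of $y$ onto the span of $x$, and to the orthogonal remainder. The two measures add up to that of $y$, so

$$
|\hat k(\omega)|^2\le v_\infty^{-1}|\omega|^{-2H-1}\quad\text{almost everywhere.}
$$

We may thus use (7) with $a=H+1/2$, and then $|\hat f|\le v_\infty^{-1/2}$.

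Let $q(t)=t^{H/2-1/4}/\Gamma(H/2+3/4)$ for $t>0$, and let $q_u=q1_{(0,u]}$. Since $f$ vanishes on the negative axis,

$$
c_\infty[k_\varepsilon](u)=I^{H+3/2}f(u)=(q_u*q_u*f)(u)=\frac1{2\pi}\int\hat q_u(\omega)^2\hat f(\omega)e^{i\omega u}d\omega. \tag{11}
$$

The modulus of this expression is at most $v_\infty^{-1/2}\|q_u\|^2=L(H)u^{H+1/2}$. Letting $\varepsilon\to0$ proves the bound.

For attainment, let $H\le1/2$ and, by scaling, take $u=1$. Let $\mathcal Q$ be the Laplace transform of $q_1$. Since $q_1$ is nonincreasing,

$$
p\mathcal Q(p)=\int_{(0,1]}(1-e^{-p\tau})\,\mu(d\tau)
$$

for a nonzero measure $\mu\ge0$. This has positive real part on $\operatorname{Re}p>0$, so $\mathcal Q$ is an outer function.

The Laplace transform of $q_1(1-\cdot)$ is $e^{-p}\mathcal Q(-p)$, and it has the same boundary modulus as $\mathcal Q$. Hence $\Theta(p)=e^{-p}\mathcal Q(-p)/\mathcal Q(p)$ is an inner function. By Paley–Wiener,

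$$
\hat k(\omega)=v_\infty^{-1/2}(i\omega)^{-H-1/2}\Theta(i\omega)
$$

defines a kernel, with $g_\infty[k](s)=s^{2H}$.

Take $X$ to be a two-sided Brownian motion, and set $Y_s=\int\{k(s-t)-k(-t)\}dX_t$ for $s\ge0$. This pair belongs to the stated class. The integrand in (11) becomes $v_\infty^{-1/2}|\hat q_1|^2b_\varepsilon$. Letting $\varepsilon\to0$ shows that the correlation at horizon one equals $L(H)$. ∎

### B.5 Proof of Theorem 6

We use the limit pairs of Section B.4. Suppose that $\rho_m(s)\to\ell$, and put $r=\ell/\sqrt{R_m(H)}$. By (10), every limit pair satisfies, for all $u>0$,

$$
c_m(u)=r\,a_mv_\infty^{-1/2}u^{H+1/2}=c_m\big[rv_\infty^{-1/2}K\big](u).
$$

The linear map $k\mapsto c_m[k]$ is injective. For $m=\infty$ this is immediate. For finite $m$, $c_m[k]\equiv0$ means that

$$
I^2k(u)=I^2k\big((1-1/m)u\big)\qquad\text{for all }u>0 .
$$

Iterating gives $I^2k(u)=I^2k(0)=0$, so $k=0$.

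Every limit pair therefore has the same kernel, $k=rv_\infty^{-1/2}K$. The inequality $g_\infty[k]\le\gamma_\infty$ gives $r^2\le1$. For any $m'$ and $u$,

$$
\frac{c_{m'}(u)}{\sqrt{u\gamma_{m'}(u)}}=\frac{ra_{m'}}{\sqrt{v_{m'}}}=r\sqrt{R_{m'}(H)},\qquad
\frac{\gamma_{m'}(2u)}{\gamma_{m'}(u)}=4^H .
$$

All subsequential limits agree, which proves the theorem. ∎
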